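# Limits to the Asymptotic Theory of High Breakdown Point Estimators with Predetermined Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zinde-Walsh (2002) studied the least median of squares (LMS) estimator and its smoothed versions under the conditions on predetermined regressors that Pollard (1991) used for least absolute deviations (LAD). We show that with two or more regressors these conditions do not give consistency. On one uncontaminated process with Gaussian errors, bounded regressors and a convergent moment matrix, OLS and LAD are root-$n$ consistent, while the LMS, smoothed LMS, least trimmed squares, S- and MM-estimators are almost surely unbounded. Every estimator with a stable form of the exact fit property fails on some such process.

We then find the missing leverage condition for the LMS family, up to constants. Suppose that the errors are i.i.d. with a regular symmetric unimodal density, the parameter set is compact, the bandwidth is $b_n=o(\log^{-4}n)$, and the regressors are bounded by $e^{H_n}$, where $\log n\le H_n=o(n)$. With two or more regressors, the worst-case truncated squared error of the fit has exact order $\Gamma_n=\min\{n^{1/3}H_n^{2/3},H_n/b_n\}$. Maximal leverage below $c/\Gamma_n$ guarantees the usual convergence rates, and leverage of $C/\Gamma_n$ permits inconsistency.

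## 1 Introduction

A high breakdown point estimator looks for a hyperplane that fits the majority of the sample and disregards the remainder. This is sensible only if the majority cannot be fitted well by accident. With fixed regressors, a uniform law of large numbers rules out such accidents. In time series the regressors depend on past errors, and the matter has to be examined again.

The least median of squares (LMS) estimator of Rousseeuw (1984) converges at rate $n^{-1/3}$ for i.i.d. data (Kim and Pollard, 1990). Seo and Otsu (2018) extend this to stationary mixing data. Zinde-Walsh (2002) considered a much larger class of models, taken from the LAD theory of Pollard (1991). There the regressors are predetermined, a matrix $V_n$ normalizes their moment matrix, and the largest leverage tends to zero. She introduced smoothed LMS estimators with bandwidth $b_n$ and normalization $b_n^{1/2}V_n$, and her Theorem 4 states that $n^{-1/6}V_n(\beta_{LMS}-\beta_0)=O_p(1)$.

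Other treatments of non-convex criteria make an additional assumption that limits how often the regressors can be small in some direction. See Davies (1990) for S-estimators and Johansen and Nielsen (2019) for M-estimators in time series. Zinde-Walsh's framework has no such assumption. This paper determines how far a theory in that framework can go.

Our first result is that under Pollard's conditions alone there is no such theory, whether for LMS or for any estimator that reliably follows a near-exact fit of most of the data. The counterexample has bounded regressors and $V_n$ proportional to $n^{1/2}I$. In particular, Theorem 4 of Zinde-Walsh (2002) is false as stated, and changing the kernel, the bandwidth or the claimed rate cannot repair it.

Our second result concerns estimation over a compact set. Lai and Wei (1982) showed that with predetermined regressors the squared error of the OLS fit is at most of the order of the logarithm of the largest eigenvalue of the moment matrix. If $H_n\ge\log n$ bounds that logarithm, we find that the corresponding worst-case order for LMS is $n^{1/3}H_n^{2/3}$. We prove matching upper and lower bounds, also for the smoothed estimators. They give a threshold for the largest leverage. Below it, Zinde-Walsh's rates hold with no logarithmic loss. Above it, the estimator can be inconsistent.

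Both lower bounds store past information in the digits of one coefficient, which geometrically growing regressors read back. This device has precedents. It is the reason that thresholds cannot be learned online (Littlestone, 1988; see also Rakhlin, Sridharan and Tewari, 2015). A related effect makes OLS inconsistent with common explosive roots (Nielsen, 2008; Phillips and Magdalinos, 2013). Chen, Qian, Rakhlin and Zhivotovskiy (2026, Theorem 7) show that two predetermined regressors can explain almost all of the noise in a least squares fit.

In those regression examples least squares itself fails. Here the moment matrix is stable, least squares behaves in the standard way, and the failure is caused by robustness. The exact order requires a further construction, in which each digit records whether a block of errors favours a small shift. Our upper bounds use martingale bracketing in the manner of van de Geer (1995), and the peeling argument of Kim and Pollard (1990).

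Section 2 defines the estimators and gives the impossibility result. Section 3 gives the exact order of the error and the leverage threshold, and Section 4 concludes. Bounds for the criterion function are in Appendix A and the proofs of the theorems in Appendix B. Appendix C checks that the standard estimators fall under the impossibility result.

## 2 The estimators and a process on which they diverge

Consider the model
$$y_i=X_i\beta_0+u_i,\qquad i=1,\dots,n,$$
where $X_i$ is a row vector in $R^k$. Triangular arrays are allowed.

**Assumption 1.** *For an increasing sequence of $\sigma$-fields $\mathcal F_i$, the regressor $X_i$ is $\mathcal F_{i-1}$-measurable, while $u_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. The errors have a common bounded symmetric density $f$, strictly decreasing on $[0,\infty)$. It is continuously differentiable near the upper quartile $a_0$, and $f'(a_0)<0$.*

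**Assumption 2.** *The kernel $\psi$ is a bounded symmetric probability density on $[-1,1]$. The bandwidth satisfies $b_n\ge0$ and $b_n\log^4n\to0$.*

**Assumption 3.** *There are positive definite matrices $V_n$ and constants $h_n\to0$ such that $z_i=X_iV_n^{-1}$ is $\mathcal F_{i-1}$-measurable, $\sum z_i'z_i\to_pI_k$, and $\Pr(\max_i\|z_i\|^2\le h_n)\to1$.*

Assumptions 1 and 3 imply conditions (a)–(e) of Theorem 2 in Zinde-Walsh (2002). We call $h_n$ the leverage bound.

Let $W$ have density $\psi$, put $g(r,a)=\Pr(|r-b_nW|\le a)$, and define
$$N(\beta,a)=\sum_{i=1}^n g(y_i-X_i\beta,a),\qquad a(\beta)=\min\{a\ge0:N(\beta,a)\ge n/2\}.$$
For $b_n=0$, $a(\beta)$ is the lower median of the absolute residuals, and its minimizer is the LMS estimator. For $b_n>0$, the equation $N=n/2$ is equation (7) of Zinde-Walsh (2002), and the minimizer of $a(\beta)$ is her smoothed LMS estimator.

The exact fit property (Rousseeuw and Leroy, 1987) says that an estimator returns any hyperplane that contains most of the observations. We use a stable version: if almost all observations are close to a hyperplane, the estimator must have a positive fraction of small residuals. Regressors are in *general position* if any $k$ of them are linearly independent.

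**Definition.** *Let $0<\varepsilon<1/2$ and $K_n>0$. An estimator $T_n$ is $(\varepsilon,K_n)$-resistant if there are constants $\eta_n\to0$ with the following property. For all large $n$, every sample with regressors in general position, every $\beta$ and every $s>0$,*
$$\#\{i:|y_i-X_i\beta|\le s\}\ge(1-\varepsilon)n\quad\Longrightarrow\quad\#\{i:|y_i-X_iT_n|\le K_ns+\eta_n\}\ge\varepsilon n .$$

The factor $K_n$ may grow arbitrarily fast, but it may not depend on the sample. Appendix C shows that the LMS, smoothed LMS, least trimmed squares, S- and MM-estimators, and least squares reweighted from LMS, are all $(1/4,n)$-resistant.

**Theorem 1.** *Let $k\ge2$, let $f$ be as in Assumption 1, let $0<\varepsilon<1/2$, and let $K_n$ and $R_n$ be any positive sequences. There is an infinite sequence $(X_i,u_i)$ satisfying Assumption 1, with $\|X_i\|\le1$, such that with probability one:*

*(a) the regressors are in general position, and $n^{-1}\sum_{i\le n}X_i'X_i$ converges to a nonrandom positive multiple of $I_k$;*

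*(b) every $(\varepsilon,K_n)$-resistant estimator satisfies $\|T_n-\beta_0\|>R_n$ for all large $n$ of the form $j!$;*

*(c) if $k\ge4$, the inequality in (b) holds for all large $n$.*

Proof. See Appendix B.

This process satisfies Assumption 3 with $V_n$ proportional to $n^{1/2}I_k$ and $h_n=O(1/n)$. For Gaussian $f$, OLS and LAD are therefore root-$n$ consistent and asymptotically normal, by the martingale central limit theorem and Pollard (1991, Theorem 2). On the same data the estimators listed above exceed any prescribed sequence $R_n$.

This contradicts Theorem 4 of Zinde-Walsh (2002). Its proof applies moment bounds that are valid at a fixed $\beta$ near the random point $\beta_{LMS}$. Her Theorem 2 concerns a solution of the first order conditions near $\beta_0$, and is not contradicted by our example. Her proof of the high breakdown point, however, concerns the global minimizer. Theorem 1 shows that the two need not be the same estimator.

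Resistance cannot be replaced by a high finite sample breakdown point alone. Consider the rule that uses OLS if its residual sum of squares is at most $n^2$, and LMS otherwise. It stays bounded under every amount of contamination that LMS tolerates, yet under Gaussian errors it eventually equals OLS. Its high breakdown point rests only on a bias bound that grows with $n$.

## 3 The exact order of the error and the leverage threshold

The spurious fits in Theorem 1 are very distant, so one might hope that a compact parameter set removes the difficulty. Let $B$ be a fixed compact set with $\beta_0$ in its interior, and let $\hat\beta$ minimize $a(\beta)$ over $B$. Fix constants $H_n$ with $\log n\le H_n=o(n)$.

**Assumption 4.** $\Pr(\max_i\|X_i\|\le e^{H_n})\to1$.

We measure the error of a fit by
$$D(\beta)=\sum_{i=1}^n\min\{|X_i(\beta-\beta_0)|^2,1\}.$$
The truncation is needed because a robust fit may miss a few observations by any amount. Define
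$$\Gamma_n=\min\{n^{1/3}H_n^{2/3},\ H_n/b_n\}.$$
Here and below, a term with $b_n$ in the denominator is omitted from a minimum when $b_n=0$. The positive constants $c$ and $C$ in the next two theorems depend only on $f,\psi,k$ and $B$.

**Theorem 2.** *Let Assumption 2 hold.*

*(a) Under Assumptions 1 and 4, $\Pr(D(\hat\beta)\le C\Gamma_n)\to1$.*

*(b) If $k\ge2$, then for every $f$ as in Assumption 1 there is an array satisfying Assumptions 1 and 4 for which $\Pr(D(\hat\beta)\ge c\Gamma_n)\to1$.*

Proof. See Appendix B.

Part (a) requires no normalization of the regressors and no mixing. The proof of part (b) shows that a wrong hyperplane can capture of order $\Gamma_n$ more observations in its band than the true one. It can therefore afford to miss that many informative observations, which leads to the following threshold.

**Theorem 3.** *Let Assumption 2 hold and let $h_n\to0$.*

*(a) If $h_n\Gamma_n\le c$ for large $n$, then under Assumptions 1, 3 and 4*
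$$\max\{b_n,n^{-1/3}\}^{1/2}\,V_n(\hat\beta-\beta_0)=O_p(1).$$

*(b) Suppose that $h_n\Gamma_n\ge C$ for large $n$ and $k\ge2$. For every $f$ as in Assumption 1 there is an array satisfying Assumptions 1, 3 and 4, with $V_n$ nonrandom and $n^{1/2}V_n^{-1}\to0$, for which $\Pr(\|\hat\beta-\beta_0\|\ge c)\to1$.*

Proof. See Appendix B.

For polynomially bounded regressors, the LMS threshold is thus $h_n\asymp n^{-1/3}(\log n)^{-2/3}$. For the smoothed estimator with $b_n=n^{-\alpha}$ and $0<\alpha<1/3$, it is $h_n\asymp b_n/\log n$.

The proofs give three extensions.

First, parts (b) hold for every estimator in $B$ with $a(\hat\beta)\le\min_Ba+c\Gamma_n/n$. The lower bounds therefore apply to anything that has the "shorth" property to this accuracy.

Second, parts (a) hold for every estimator that satisfies $a(\hat\beta)\le a(\beta_0)$ and $\|\hat\beta-\beta_0\|\le e^{H_n}$ with probability tending to one. For the process of Theorem 1, $h_n\Gamma_n\to0$ for every $H_n=o(n)$. So minimizing over a ball of radius $e^{o(n)}$ that contains $\beta_0$ restores the full rate.

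Third, suppose that $h_n\Gamma_n\to0$. Then Theorem 3(a) needs only that the eigenvalues of $\sum z_i'z_i$ and their reciprocals be $O_p(1)$, in place of convergence to $I_k$. This admits random walk regressors with finite variance innovations.

## 4 Conclusions

The conditions on predetermined regressors that suffice for LAD do not suffice for any resistant estimator. Feedback from past errors can create a near-exact fit of most of a clean sample while leaving the moment matrix stable.

For LMS and its smoothed versions over a compact set, the requirement that leverage vanish must be strengthened to $h_n\Gamma_n\le c$. Only the constant in this condition can be improved.

The lower bounds are worst-case statements. They do not say that every design above the threshold fails, and they do not cover a single regressor. The positive results give rates but not limit distributions.

## Appendix A. Bounds for the criterion function

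In Appendices A and B we translate so that $\beta_0=0$, take $n$ large, and drop the subscript from $b,H$ and $\Gamma$. The constants $c$ and $C$ may change from line to line. Assumptions 1 and 2 hold throughout this appendix. Put
$$v(d)=\min\{1,d,d^2/b\},\qquad w=\max\{b,(H/n)^{1/3}\},\qquad\delta=(\Gamma/n)^{1/2}.$$
Then $\Gamma=H/w$, both $w$ and $\delta$ tend to zero, and $H+\log^2n=o(\Gamma)$. Checking the two cases in the definition of $\Gamma$ gives
$$nv(\delta)=\min\{\sqrt{n\Gamma},\Gamma/b\}=\Gamma^2/H.\tag{A1}$$
The function $v$ is nondecreasing and satisfies $v(d_1+d_2)\le4v(d_1)+4v(d_2)$. Also,
$$\lambda^2v(d)\le v(\lambda d)\le\lambda v(d)\qquad(0\le\lambda,d\le1).\tag{A2}$$

Let $p(t,a)=Eg(u_1-t,a)$. Choose $0<\nu<\min\{1,a_0/4\}$ so that $f'$ lies between two negative constants on $[a_0-3\nu,a_0+3\nu]$, and let $J=[a_0-\nu,a_0+\nu]$. For $a\in J$, symmetry of $W$ gives
$$g(r,a)=\Pr(|r|\le a+bW).\tag{A3}$$
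Hence $p(0,\cdot)$ has derivative in $[c,C]$ on $J$. It equals $1/2$ at a point $\bar a$ with $|\bar a-a_0|\le b$.

**Lemma 1.**

*(i) For $a\in J$ and all $t$, $\;c\min\{t^2,1\}\le p(0,a)-p(t,a)\le C\min\{t^2,1\}$.*

*(ii) With $d=|t-\tilde t|+|a-\tilde a|$, we have $|p(t,a)-p(\tilde t,\tilde a)|\le Cd$ and*
$$E[g(u_1-t,a)-g(u_1-\tilde t,\tilde a)]^2\le Cv(d).$$

*(iii) For all sufficiently small $d>0$, $\;\mathrm{var}[g(u_1-d,\bar a)-g(u_1,\bar a)]\ge cv(d)$.*

Proof. (i) For $t\ge0$,
$$\Pr(|u_1|\le a)-\Pr(|u_1-t|\le a)=\int_0^t[f(a-x)-f(a+x)]\,dx.$$
The integrand is nonnegative. It lies between $cx$ and $Cx$ when $x\le\nu$ and $|a-a_0|\le2\nu$. Replace $a$ by $a+bW$ and average, using (A3). Negative $t$ follows by symmetry.

(ii) Both functions lie between $g(u_1-t,a-d)$ and $g(u_1-t,a+d)$. The difference of these two bounds is at most $\min\{1,Cd/b\}$ because $\psi$ is bounded. Its expectation is at most $\min\{1,Cd\}$ because $f$ is bounded.

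(iii) On the interval $\bar a-b\le u\le\bar a+b+d$, (A3) gives
$$g(u-d,\bar a)-g(u,\bar a)=\Pr(u-\bar a-d\le bW<u-\bar a).$$
The integral of this function over the interval is $d$, and $f\ge c$ there. By the Cauchy–Schwarz inequality the second moment is at least $cd^2/(2b+d)\ge cv(d)$. The squared mean is $O(d^4)$ by (i), while $v(d)\ge d^2$. ∎

We use the following form of Bernstein's inequality. Let $Y$ be a sum of martingale differences bounded by 2, and let $\langle Y\rangle$ be the sum of their conditional variances. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$E\exp(\lambda Y-\lambda^2\langle Y\rangle)\le1\qquad(|\lambda|\le1/2).\tag{A4}$$
Suppose we have at most $e^A$ such sums, where $A\ge1$, and each has $\langle Y\rangle\le\sigma^2$ for a constant $\sigma$. Then (A4) gives
$$\max|Y|\le C(\sigma\sqrt A+A),\tag{A5}$$
both in expectation and with probability at least $1-e^{-A}$.

Define
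$$M(\beta,a)=N(\beta,a)-\sum p(X_i\beta,a),$$
$$Z(\beta)=M(\beta,\bar a)-M(0,\bar a),\qquad\Delta(\beta,a)=N(\beta,a)-N(0,a).$$
For nonrandom arguments, $M$ and $Z$ are sums of martingale differences.

**Lemma 2.** *Suppose that $\|X_i\|\le e^H$ for all $i$. With probability at least $1-1/n$, for all $\|\beta\|,\|\tilde\beta\|\le e^H$ and $a,\tilde a\in J$,*
$$|M(\beta,a)|\le C\sqrt{nH},\qquad|M(\beta,a)-M(\tilde\beta,\tilde a)|\le C\sqrt{HS}+CH,$$
*where $S=\sum v(|X_i(\beta-\tilde\beta)|+|a-\tilde a|)$.*

Proof. Take a net of mesh $e^{-H}/n$ for $\beta$, and a grid of mesh $1/n$ on $[a_0-2\nu,a_0+2\nu]$. Their product has at most $e^{CH}$ points.

Apply (A4), Lemma 1(ii) and a union bound to every pair of points and every $\lambda\in\{1/2,1/3,\dots,1/n\}$, with both signs. With probability at least $1-1/(2n)$, each increment is at most $C\lambda S+CH/\lambda$ in absolute value, for all these $\lambda$. Since $S\le n$, the best choice of $\lambda$ gives $C\sqrt{HS}+CH$. The same argument for $M$ itself, with $n$ in place of $S$, gives the first bound on the net.

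For arbitrary $(\beta,a)$, choose a net point $\beta^\circ$ with $\max_i|X_i(\beta-\beta^\circ)|\le1/n$. Choose grid values $a^-<a<a^+$ whose distances from $a$ lie between $1/n$ and $2/n$. Then $N(\beta^\circ,a^-)\le N(\beta,a)\le N(\beta^\circ,a^+)$, so Lemma 1(ii) gives
$$M(\beta^\circ,a^-)-C\le M(\beta,a)\le M(\beta^\circ,a^+)+C.$$
Moving both members of a pair to such neighbours replaces $S$ by at most $4S+C$. Both bounds follow. ∎

**Lemma 3.** *There is a constant $C_0$ such that the following hold on the event of Lemma 2, for all $\|\beta\|\le e^H$. Write $J_n=\{a:|a-\bar a|\le2C_0\sqrt{H/n}\}$.*

*(i) $a(\beta)\ge\bar a-C_0\sqrt{H/n}$ and $a(0)\le\bar a+C_0\sqrt{H/n}$.*

*(ii) For $a\in J_n$ we have $|M(\beta,a)-M(\beta,\bar a)|\le\Lambda$, where $\Lambda=CHw^{-3/4}=o(\Gamma)$, and*
$$Z(\beta)-CD(\beta)-2\Lambda\le\Delta(\beta,a)\le Z(\beta)-cD(\beta)+2\Lambda.\tag{A6}$$

*(iii) If $\Delta(\beta,a)\ge-1$ for some $a\in J_n$, then $D(\beta)\le C\Gamma$.*

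Proof. (i) For $a\in J$, Lemmas 1(i) and 2 give
$$N(\beta,a)\le np(0,a)+C\sqrt{nH},\qquad N(0,a)\ge np(0,a)-C\sqrt{nH}.$$
Now use $p(0,\bar a)=1/2$, the lower bound on the derivative of $p(0,\cdot)$, and the monotonicity of $N$ in $a$.

(ii) By Lemma 2 the increment is at most
$$C\min\{H^{3/4}n^{1/4},Hb^{-1/2}\}+CH\le CHw^{-3/4}.$$
Inequality (A6) then follows from Lemma 1(i).

(iii) Suppose that $D(\beta)=x\Gamma$ with $x\ge1$. By the Cauchy–Schwarz inequality and (A1),
$$\sum v(|X_i\beta|)\le\min\{\sqrt{nD(\beta)},D(\beta)/b\}\le x\Gamma^2/H.$$
Lemma 2 gives $Z(\beta)\le C\sqrt x\,\Gamma+CH$. Then (A6) gives $cx\le C\sqrt x+o(1)$, so $x\le C$. ∎

**Lemma 4.** *Suppose that $\sum\|X_i\|^2\le2k$, and let $\sigma(r)^2=\min\{r\sqrt n,r^2/b\}$. For $1\le r\le n$,*
$$E\sup_{\|\beta\|\le r}|Z(\beta)|\le C\sigma(r)+C\log^2n.$$

Proof. By Lemma 1(ii), the conditional variances of $Z(\beta)-Z(\tilde\beta)$ sum to at most $C\sigma(\|\beta-\tilde\beta\|)^2$.

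For $0\le j\le\lceil2\log_2n\rceil$, take a net of the ball with mesh $2^{-j}r$ and at most $e^{Cj}$ points, starting from $\{0\}$. Link each point at level $j\ge1$ to a nearest point at level $j-1$. By (A5), the largest increment over these links has expectation at most $C\sqrt j\,2^{-j/2}\sigma(r)+Cj$. Summing over $j$ gives the stated bound on the last net.

Every point of the ball is within $1/n$ of that net, so the remaining increment has $S\le C$. By Lemma 2 with $H=\log n$, it is at most $C\log n$ outside an event of probability $1/n$. On that event it is at most $2n$. ∎

## Appendix B. Proofs of the theorems

**Proof of Theorem 1.**

We may increase $K_n$ and $R_n$, so assume that they are nondecreasing and at least 1. Fix an integer $m>1/\varepsilon$. Call the index $1$ and the multiples of $m$ *anchors*. At an anchor, let $X_i$ be uniform on the unit sphere.

Put $n_j=j!$. For $j\ge2$ let $I_j=(n_{j-1},n_j]$, and define
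$$\bar K_j=K_{n_{j+1}},\qquad\bar R_j=R_{n_{j+1}},\qquad\rho_j=1+j^2\bar K_j,\qquad A_j=2j\bar R_j\rho_j^{n_j}.$$
For $i\in I_j$ let $\tilde u_i=u_i1\{|u_i|\le j\}$ and
$$t_i=\sum_{l\in I_j,\ l<i}\rho_j^{-l}\tilde u_l,\qquad t^{(j)}=\sum_{l\in I_j}\rho_j^{-l}\tilde u_l .$$
These sums are at most 1 in absolute value.

Assign a pair of coordinates to each $I_j$. If $k\ge4$, use coordinates $(1,2)$ for odd $j$ and $(3,4)$ for even $j$. Otherwise always use $(1,2)$. In the assigned coordinates, with zeros elsewhere, put
$$X_i^0=A_j^{-1}\rho_j^{\,i}(-t_i,1),\qquad\theta_j=A_j(1,t^{(j)})'.$$
Then $\|\theta_j\|\le2A_j$. For $i\in I_j$,
$$|X_i^0\theta_j-\tilde u_i|=\Big|\sum_{l\in I_j,\ l>i}\rho_j^{\,i-l}\tilde u_l\Big|\le\frac j{\rho_j-1}=\frac1{j\bar K_j}.\tag{B1}$$

At a non-anchor $i\in I_j$, let $X_i$ be $X_i^0$ plus a vector uniform in the ball of radius $1/(4j\bar K_jA_{j+1})$. Then
$$\|X_i\|\le2/(j\bar R_j)\le1.\tag{B2}$$
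All the uniform vectors are independent of each other and of the errors. Let $\mathcal F_i$ be generated by all of them and by $u_1,\dots,u_i$. Assumption 1 then holds.

Given the errors, the regressors are independent and their laws put no mass on any hyperplane through zero. They are therefore almost surely in general position. By (B2) and the strong law for the anchors, $n^{-1}\sum X_i'X_i\to I_k/(mk)$. This proves (a).

For (b) and (c), work on the event of probability one where (a) holds and the empirical distribution function of the errors converges uniformly.

If $k\ge4$, take any $n\in I_{j+1}$ and put $\beta^*=\theta_j+\theta_{j+1}$. If $k\le3$, take $n=n_j$ and put $\beta^*=\theta_j$. In both cases $\|\beta^*\|\le4A_{j+1}$ and $n_{j-1}\le n/j$. By (B1) and the size of the perturbations, every non-anchor $i\in(n_{j-1},n]$ with $|u_i|\le j$ satisfies
$$|y_i-X_i\beta^*|\le2/(jK_n).$$
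The other indices number at most $n/j+n/m+\#\{i\le n:|u_i|>j\}=n/m+o(n)$. This is eventually less than $\varepsilon n$. A resistant estimator therefore has at least $\varepsilon n$ absolute residuals of size at most $2/j+\eta_n$.

Suppose that $\|T_n\|\le R_n$. By (B2), $|X_iT_n|\le2/j$ at every non-anchor $i\in(n_{j-1},n]$. Such an index can have a residual that small only if $|u_i|\le4/j+\eta_n$, and there are $o(n)$ of these. The total number of small residuals is thus at most $n/m+o(n)$, a contradiction for large $n$. ∎

**Proof of Theorem 2(a).**

Replace $X_i$ by zero whenever $\|X_i\|>e^H$. This preserves Assumption 1, and it changes the sample with probability tending to zero.

We use only that $\|\hat\beta\|\le e^H$ and $\hat a:=a(\hat\beta)\le a(0)$. By Lemma 3(i), $\hat a\in J_n$. The jumps of $N(0,\cdot)$ are almost surely at most 1, so
$$N(0,\hat a)\le N(0,a(0))\le n/2+1.$$
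Since $N(\hat\beta,\hat a)\ge n/2$, it follows that
$$\Delta(\hat\beta,\hat a)\ge-1.\tag{B3}$$
Lemma 3(iii) completes the proof. ∎

**Proof of Theorem 3(a).**

Write $\phi=V_n\beta$, so that $X_i\beta=z_i\phi$. Work on the event, of probability tending to one, where $\max_i\|z_i\|^2\le h_n$ and the eigenvalues of $\sum z_i'z_i$ lie in $[1/2,2]$.

If $\|\phi\|^2\le1/h_n$, no term of $D$ is truncated. Since $D$ is nondecreasing along rays from zero,
$$D(\beta)\ge\tfrac12\min\{\|\phi\|^2,1/h_n\}\qquad\text{for all }\beta.$$
When $h_n\Gamma$ is below a small enough constant, Theorem 2(a) therefore gives
$$\|\hat\phi\|^2\le2D(\hat\beta)\le C\Gamma\le n$$
with probability tending to one.

Now regard the $z_i$ as the regressors and $\phi$ as the parameter. Replace $z_i$ by zero from the first index at which $\sum_{l\le i}\|z_l\|^2>2k$. This is a predetermined change, and it has no effect on our event.

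Lemmas 2 and 3 apply to these regressors with $H=\log n$. Put $w_0=\max\{b,n^{-1/3}\}$. The corresponding $\Lambda$ is at most $Cw_0^{-3/4}\log n$, which is $o(1/w_0)$ by Assumption 2. So Lemma 3(i), (B3) and (A6) give, with probability tending to one,
$$c\|\hat\phi\|^2\le Z(\hat\phi)+1/w_0.\tag{B4}$$

Let $r_l=2^lw_0^{-1/2}$ for $l\ge0$. Then $\sigma(r_l)\le2^l/w_0$ and $\log^2n\le1/w_0$. For $l$ above a fixed constant, (B4) and $r_{l-1}<\|\hat\phi\|\le r_l$ imply
$$\sup_{\|\phi\|\le r_l}Z(\phi)\ge c4^l/w_0.$$
Only shells with $r_l\le2\sqrt n$ need be considered. By Lemma 4 and Markov's inequality, the last event has probability at most $C2^{-l}$. Summing over $l>l_0$ gives
$$\limsup_n\Pr(\|\hat\phi\|>r_{l_0})\le C2^{-l_0},$$
which proves the result.

For the third extension in Section 3, replace $[1/2,2]$ by $[1/A,A]$ and $2k$ by $Ak$. The constants then depend on $A$, and the excluded event has arbitrarily small probability when $A$ is large. ∎

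**Proof of Theorems 2(b) and 3(b).**

One array serves for both results. After multiplying the regressors by a constant, we may assume that $B$ contains the ball of radius 2. The regressors below are $O(e^{3H/4})$, so this rescaling does not affect Assumption 4.

We shall fix constants $\rho\ge2$, $\kappa\in(0,1]$ and $\mu>0$, in that order. Put
$$L=\Big\lfloor\frac H{4\log\rho}\Big\rfloor,\qquad q=\Big\lfloor\frac n{2L}\Big\rfloor,\qquad d=\kappa\delta,\qquad m=\lfloor\mu\Gamma\rfloor.$$
Then $L\to\infty$, $n/3\le Lq\le n/2$, and $m\to\infty$ with $m=o(n)$.

Divide the first $Lq$ indices into $L$ consecutive blocks of length $q$. For block $j$ define
$$\xi_j(t)=\sum_{i\in\text{block }j}\big[g(u_i-t,\bar a)-g(u_i,\bar a)-p(t,\bar a)+p(0,\bar a)\big],$$
$$s_j=1\{\xi_j(d)>0\},\qquad t_j=\sum_{l<j}\rho^{-l}s_l.$$
The design has three kinds of rows.

- In block $j$, $X_i=d\rho^j(-t_j,1,0,\dots,0)$.
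- The next $km$ rows are *anchors*. Each coordinate vector, multiplied by $e^{3H/4}$, occurs $m$ times.
- The remaining rows, at least $n/4$ of them, are *closing rows*. Each equals $\rho^L(-t_{L+1},1,0,\dots,0)$.

Every row depends only on earlier errors, so Assumption 1 holds.

Take $V_n=m^{1/2}e^{3H/4}I_k$, so that $n^{1/2}V_n^{-1}\to0$. The anchors have $\|z_i\|^2=1/m$ and contribute exactly $I_k$ to $\sum z_i'z_i$. Every other row has $\|z_i\|^2\le4e^{-H}/m\le4/(nm)$. Thus Assumption 3 holds whenever $h_n\Gamma\ge2/\mu$.

Each probabilistic inequality in the following three steps holds with probability tending to one.

*(i) A wrong coefficient gains of order $\Gamma$ observations.*

Let $\beta^*=(1,t_{L+1},0,\dots,0)'$, which lies in $B$. Its fitted value on the closing rows is zero. On block $j$ it is $d\bar s_j$, where
$$\bar s_j=\sum_{l=j}^L\rho^{\,j-l}s_l,\qquad0\le\bar s_j-s_j\le\frac1{\rho-1}.$$
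The contribution of the blocks to $Z(\beta^*)$ is therefore
$$\sum_j\xi_j(d)^++Y(s),\qquad\text{where }\ Y(s)=\sum_j[\xi_j(d\bar s_j)-\xi_j(ds_j)].\tag{B5}$$

The variables $\xi_j(d)$ are i.i.d. and centred. By Lemma 1(iii), (A1) and (A2), their variance satisfies
$$\omega^2\ge cqv(d)\ge c\kappa^2\Gamma^2/H^2\to\infty.$$
Each is a sum of independent centred terms bounded by 2, so $E\xi_j(d)^4\le3\omega^4+4\omega^2\le4\omega^4$. Hölder's inequality gives $E|\xi_j(d)|\ge\omega/2$, and hence $E\xi_j(d)^+\ge\omega/4$. By Chebyshev's inequality,
$$\sum_j\xi_j(d)^+\ge L\omega/5\ge c_1\sqrt{Lnv(d)},$$
where $c_1$ does not depend on $\rho$ or $\kappa$.

For each *nonrandom* $s\in\{0,1\}^L$, the variable $Y(s)$ is a sum of independent centred terms bounded by 2. By Lemma 1(ii) and (A2), its variance is at most $Cnv(d)/(\rho-1)$. Applying (A5) to these $2^L$ sums gives
$$\max_s|Y(s)|\le C\sqrt{Lnv(d)/(\rho-1)}+CL.$$
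In particular this bounds $Y$ at the realized digits.

Fix $\rho$ so large that $C/\sqrt{\rho-1}\le c_1/2$. We have $nv(d)\ge\kappa^2\Gamma^2/H$ and $L=o(\Gamma)$. So (B5) is at least $c_2\kappa\Gamma-o(\Gamma)$, where $c_2>0$ does not depend on $\kappa$ or $\mu$.

The anchors contribute at most $2km$ in absolute value to $Z$, at any $\beta$. Also $D(\beta^*)\le4\kappa^2\Gamma+km$. By (A6), for some constant $C_1\ge2k$,
$$\Delta(\beta^*,a)\ge(c_2\kappa-C_1\kappa^2-C_1\mu)\Gamma-o(\Gamma)\qquad\text{for all }a\in J_n.$$
Fix $\kappa$ so that $5\gamma:=c_2\kappa-C_1\kappa^2>0$, and put $\mu=\gamma/C_1$. Then $2km\le\gamma\Gamma$ and
$$\inf_{a\in J_n}\Delta(\beta^*,a)\ge4\gamma\Gamma-o(\Gamma).\tag{B6}$$

*(ii) Every near-minimizer has a comparable gain.*

Let $\hat\beta\in B$ satisfy $\hat a:=a(\hat\beta)\le\min_Ba+\tau\Gamma/n$ for a constant $\tau>0$, and put $a^-=\hat a-2\tau\Gamma/n$. Both $\hat a$ and $a^-$ lie in $J_n$, by Lemma 3(i) and $\Gamma/n=o(\sqrt{H/n})$.

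Since $a^-<a(\beta^*)$,
$$N(\hat\beta,\hat a)\ge n/2>N(\beta^*,a^-).$$
Lemmas 1(ii) and 3(ii) give $N(0,\hat a)-N(0,a^-)\le C\tau\Gamma+2\Lambda$. For $\tau$ small enough, (B6) therefore yields $\Delta(\hat\beta,\hat a)\ge3\gamma\Gamma$. By Lemma 3,
$$D(\hat\beta)\le C\Gamma,\qquad Z(\hat\beta)\ge3\gamma\Gamma-o(\Gamma).\tag{B7}$$

*(iii) No coefficient near zero has such a gain.*

The closing rows share the fitted value $x=\rho^L(\hat\beta_2-t_{L+1}\hat\beta_1)$. There are at least $n/4$ of them, so the first bound in (B7) gives $|x|\le C\delta$.

Apply Lemma 4 to a single regressor that equals $n^{-1/2}$ on the closing rows and zero elsewhere, with $r=C\sqrt\Gamma$. By (A1), the contribution of these rows to $Z$ is
$$O_p(\Gamma/\sqrt H+\log^2n)=o_p(\Gamma),$$
uniformly over $|x|\le C\delta$. The anchors contribute at most $\gamma\Gamma$. By (B7), the blocks must contribute at least $\gamma\Gamma$ to $Z(\hat\beta)$.

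On block $j$,
$$X_i\hat\beta=d(\rho^{\,j-L}x+\hat\beta_1\bar s_j).$$
Suppose that $|\hat\beta_1|\le\zeta$ for a constant $\zeta\in(0,1/3]$. Since $|x|\le C\delta\to0$ and $\bar s_j\le2$, all these fitted values are at most $3\zeta\delta$ in absolute value.

Apply Lemma 2 to the design in which all rows outside the blocks are replaced by zero. By (A1) and (A2), the blocks contribute at most
$$C\sqrt{Hnv(3\zeta\delta)}+CH\le C\sqrt\zeta\,\Gamma+o(\Gamma).$$
For $\zeta$ small enough this is less than $\gamma\Gamma$, a contradiction.

Hence $\Pr(|\hat\beta_1|>\zeta)\to1$, which proves Theorem 3(b). On this event each of the $m$ anchors for the first coordinate contributes 1 to $D(\hat\beta)$. So $D(\hat\beta)\ge m\ge\mu\Gamma/2$, which proves Theorem 2(b). ∎

## Appendix C. Resistance of the standard estimators

Suppose that at least $3n/4$ of the absolute residuals from some $\beta$ are at most $s$. In each case below, at least $n/4$ absolute residuals of the estimator are at most $O(\sqrt n)\,s+o(1)$, uniformly over samples. This gives $(1/4,n)$-resistance.

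*LMS and smoothed LMS, for any $b_n\to0$.* We have $a(\beta)\le s+b_n$, and the minimized value is no larger. Since $g(r,a)=0$ for $|r|>a+b_n$, at least $n/2$ absolute residuals of the minimizer are at most $s+2b_n$.

*Least trimmed squares, with coverage between $n/2$ and $3n/4$.* The minimized sum of squares is at most $ns^2$. Every retained absolute residual is therefore at most $\sqrt n\,s$.

*Reweighted least squares.* Refit by OLS on the observations whose absolute LMS residual is at most $A$ times the median absolute LMS residual, where $A\ge1$ is fixed. There are at least $n/2$ of them, and the refitted sum of squares is at most $nA^2s^2$.

*S-estimators* (Rousseeuw and Yohai, 1984). Let $\chi$ be even, continuous and nondecreasing on $[0,\infty)$, with $\chi(0)=0$ and $\sup\chi=1$. The estimator minimizes the residual scale
$$\inf\Big\{\sigma>0:\ n^{-1}\sum\chi(r_i/\sigma)\le1/2\Big\}.$$
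Choose $c_1,c_2>0$ with $\chi(c_1)\le1/4$ and $\chi(c_2)\ge3/4$. The scale at $\beta$ is at most $s/c_1$. So at the minimizer the average loss with $\sigma=2s/c_1$ is at most $1/2$. Hence at most two thirds of its absolute residuals exceed $2c_2s/c_1$.

*MM-estimators* (Yohai, 1987), started from this S-estimator. The second loss satisfies $\chi_1\le\chi$ and $\sup\chi_1=1$. Its average at the S-scale is no larger for the final estimator than for the initial one, so it is at most $1/2$. The preceding count applies with $c_2$ chosen for $\chi_1$. When the S-scale is zero, the estimator is taken to be the S-estimator itself.
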